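# The Limits of Cost Sharing for Online Selection Problems

Claude

*Autonomous unpublished manuscript*

In an online selection problem, a supplier accepts or rejects each customer on arrival, and later pays a production cost for the accepted set plus the rejection costs of the rest. The FairShare algorithm of Elmachtoub and Levi uses cost sharing to obtain polylogarithmic competitive ratios for several production costs. We determine how far such results extend to arbitrary nondecreasing subadditive costs. Suppose that at most $N$ customers arrive from a population of size $m$, and that $N$, the population and the cost function are known. With no restriction on running time, the optimal worst-case competitive ratio is

$$\min\{N^{1/2},\ (N\log m)^{1/3},\ (m\log m)^{1/4}\}$$

up to a factor $O(\log^{2/3}N)$, for both deterministic and randomized algorithms. FairShare with the best cross-monotonic scheme has worst-case ratio $\Theta(\min\{N^{1/2},m^{1/3}\})$. Thus, when only the rejection costs are unknown, the exponent of cost sharing is $1/3$, and it can be improved to $1/4$ but no further. A polynomial lower bound persists for a cost that has a cross-monotonic scheme with constant budget balance.

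## 1. Introduction

A supplier with economies of scale cannot evaluate an order in isolation, because the cost of serving it depends on orders that have yet to arrive. Elmachtoub and Levi [7] proposed a general way to make such decisions. Their algorithm, FairShare, runs a cost sharing mechanism on the customers seen so far and accepts the newest one if the mechanism serves it. For facility location, lot sizing and network design, they proved polylogarithmic guarantees and nearby lower bounds. They viewed this as evidence of an intrinsic connection between cost sharing and online selection.

Their model and algorithm are defined for general production costs, which raises three questions. What is the best competitive ratio if one assumes only economies of scale? Can FairShare attain it with a suitable cost sharing scheme? Do the two classical properties of a scheme, cross-monotonicity and budget balance, suffice for a polylogarithmic ratio? We answer the first question up to a logarithmic factor, and the other two in the negative.

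### 1.1. Models.

We use the two-phase model of [7], with production planned after all selection decisions have been made. Economies of scale are expressed by *subadditivity*: serving two groups together costs no more than serving them separately. Facility location, lot sizing, rooted Steiner tree and makespan costs all have this property.

We also keep track of the number $m$ of potential customers, which measures how little the supplier knows about future requirements. When $m=N$, all requirements are known and the uncertainty concerns willingness to pay. When requirements are unknown but each is described by $\ell$ bits, one can take $N$ copies of every description, so that $m=N2^\ell$.

### 1.2. Contributions.

Define

$$\Gamma(N,m)=\min\{N^{1/2},\ (N\log m)^{1/3},\ (m\log m)^{1/4}\}.$$

We construct subadditive costs for which every online algorithm has competitive ratio $\Omega(\Gamma/\log^{2/3}N)$ (Theorem 2). This is nearly tight, since every subadditive cost admits a deterministic $O(\Gamma)$-competitive algorithm (Theorem 1). Our algorithm, *WatchList*, does not run in polynomial time.

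We then show that the worst-case ratio of FairShare, with the best cross-monotonic scheme for each cost, is $\Theta(\min\{N^{1/2},m^{1/3}\})$ (Theorem 3). The lower bound comes from a scheduling problem that has an $O(\log N)$-competitive algorithm. The table compares the worst cases over subadditive costs, with $\tilde\Theta$ hiding logarithmic factors.

| Population | Best FairShare | Best online algorithm |
|---|---|---|
| $m=N$ | $\Theta(N^{1/3})$ | $\tilde\Theta(N^{1/4})$ |
| $m=N^d$, fixed $d\ge 3/2$ | $\Theta(N^{1/2})$ | $\tilde\Theta(N^{1/3})$ |
| $m\ge 2^{\sqrt N}$ | $\Theta(N^{1/2})$ | $\tilde\Theta(N^{1/2})$ |

Finally, the guarantee in [7] depends on a third property of the scheme, called summability. No algorithm can remove this dependence. We give a cost with a cross-monotonic, $(4,2)$-budget balanced scheme for which every algorithm has ratio $\Omega((N/\log N)^{1/7})$, even if the customers and their order are known (Theorem 4).

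These results concern the general framework. They do not change the bounds for the particular applications in [7].

### 1.3. Literature Review.

The closest work is [7] and its companion [8], which gives constant ratios for submodular costs and for several problems with uniform per-unit rejection costs. Our adversary follows the one in [7], which walks down a binary tree and occasionally turns away from the customers it has just presented. Merging each group of customers in that construction into a single customer essentially gives the last row of the table, using a superpolynomial population. The first two rows are, to our knowledge, new. To obtain a small population we label the tree with a random code, in the spirit of Schulman's tree codes [17].

Online problems on a known ground set have been studied for set cover by Alon et al. [1] and for graph problems by Bartal et al. [3]. Kesselheim et al. [11] give a minimax approach to online covering and load balancing. Tan et al. [18] study selection with convex production costs, which have diseconomies of scale.

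The mechanism used by FairShare is that of Moulin and Shenker [14], and summability is due to Roughgarden and Sundararajan [15]. Limits on the budget balance and efficiency of cross-monotonic schemes appear in Immorlica et al. [9], Brenner and Schäfer [6], and [15]. Like those arguments, our FairShare bound exploits the fact that a low share stays low in every larger set. It assumes neither budget balance nor summability.

WatchList combines several known ideas. It places sets in containers indexed by small fingerprints, as in Kleitman and Winston [12], Balogh et al. [2], and Saxton and Thomason [16]. It runs multiplicative weights [13] over these containers, much as Ben-David et al. [4] do over experts with short descriptions. Its preprocessing is a greedy removal of large sets, as in universal set cover [10]. The main new step is Lemma 3, which uses a work function [5] to build the containers online.

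Section 2 gives the model and Section 3 the algorithm. Sections 4, 5 and 6 contain the three lower bounds, and Section 7 concludes. The matching scheme for FairShare is in the Appendix.

## 2. General Model and Notation

Let $V$ be a population of $m$ customers. The production cost $P:2^V\to\mathbb R_{\ge0}$ is nondecreasing, with $P(\emptyset)=0$ and $P(S\cup T)\le P(S)+P(T)$. We call such a cost *subadditive*. At most $N$ distinct customers arrive, where $2\le N\le m$. The supplier knows $V$, $P$ and $N$. Customer $k$ reveals a rejection cost $r_k\ge0$ on arrival, and $R(T)=\sum_{k\in T}r_k$.

Let $U$ be the set of arrivals, and $U_k$ the arrivals up to and including $k$. An algorithm that accepts $\mathcal A$ and rejects $\mathcal R$ pays $C(U)=P(\mathcal A)+R(\mathcal R)$. The offline optimum is $C^*(U)=P(\mathcal A^*)+R(\mathcal R^*)$. An algorithm is *$d$-competitive* if $\mathbb E[C(U)]\le dC^*(U)$ for every fixed input. We write $\log$ for $\log_2$ and $[n]$ for $\{1,\dots,n\}$. A construction with fewer than $m$ customers is padded with customers that have no effect on $P$.

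A *cost sharing scheme* assigns a share $\chi(k,T)$ to each $k\in T\subseteq V$. It is *cross-monotonic* if $\chi(k,T)$ is nonincreasing in $T$. It is *$(\beta,\gamma)$-budget balanced* if, for every $T$,

$$P(T)/\gamma\le\sum_{k\in T}\chi(k,T)\le\beta P(T).$$

It is *$\alpha$-summable* if $\sum_i\chi(k_i,\{k_1,\dots,k_i\})\le\alpha(|T|)P(T)$ for every ordering $k_1,k_2,\dots$ of every $T$.

FairShare uses a cross-monotonic scheme $\chi$ and a scalar $c>0$. When $k$ arrives, it starts with $T=U_k$ and repeatedly deletes a customer $i$ with $cr_i<\chi(i,T)$. It accepts $k$ if $k$ is never deleted. With all three properties, it is $\max\{1+\gamma c,\ \alpha(N)/c+\beta\gamma\}$-competitive [7, Theorem 1].

Call $Z$ *stable* if $cr_i\ge\chi(i,Z)$ for all $i\in Z$. By cross-monotonicity, a union of stable sets is stable. The next two lemmas are standard.

**Lemma 1.** *FairShare accepts $k$ if and only if $k$ belongs to a stable subset of $U_k$.*

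*Proof.* The customers who are never deleted form a stable set. Conversely, while a stable set $Z$ is contained in $T$, each $i\in Z$ has $\chi(i,T)\le\chi(i,Z)\le cr_i$. Hence no member of $Z$ is ever deleted. □

**Lemma 2.** *Suppose that for every $B>0$, some deterministic algorithm pays at most $dB$ on all inputs with offline optimum at most $B$. Then there is a deterministic $4d$-competitive algorithm.*

*Proof.* The value $C^*(U_k)$ never decreases. While it is zero, accept $k$ exactly when $P(\{k\})=0$, which costs nothing. When $C^*(U_k)\in(2^{j-1},2^j]$, pass $k$ to a copy of the algorithm with $B=2^j$. The input of this copy has optimum at most $2^j$. By subadditivity, the total cost is at most the sum of $d2^j$ over the copies used, which is at most $4dC^*(U)$. □

As a baseline, take $\chi(k,T)=P(\{k\})$ and $c=\sqrt N$. Each customer in $\mathcal R^*$ adds at most $\sqrt N r_k$ to the cost of FairShare. Each rejected customer in $\mathcal A^*$ adds at most $P(\mathcal A^*)/\sqrt N$. Therefore

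$$C(U)\le P(\mathcal A^*)+\sqrt N\,R(\mathcal R^*)+\sqrt N\,P(\mathcal A^*)\le(1+\sqrt N)\,C^*(U).\tag{1}$$

## 3. Algorithm

By Lemma 2 and scaling, we may assume that the offline optimum is at most 1. Call a set *cheap* if its production cost is at most 1. There is then an unknown cheap set $S$ with $R(U\setminus S)\le1$. For an integer $t\ge1$ to be chosen later, let

$$\Lambda=\lceil t\ln(m+1)\rceil,\qquad K=t\Lambda .$$

**Screening.** We fix a set $G$ and a number $s$ in one of two ways.

- (a) Let $G=\emptyset$ and $s=N$.
- (b) Let $s=\sqrt{mK}$ and start with $G=\emptyset$. While some cheap set has more than $s$ members outside $G$, add it to $G$. This gives $P(G)\le m/s$.

In both cases at most $s$ arrivals lie in $S\setminus G$. Accept every customer in $G$. Reject a customer $k\notin G$ if $\{k\}$ is not cheap or $r_k<1/K$. These decisions cost at most

$$P(G)+s/K+1.\tag{2}$$

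Let $v_1,\dots,v_n$ be the remaining customers in order of arrival. At most $K$ of them lie outside $S$.

**Lists.** For $Z\subseteq V$, define the work function

$$W_i(Z)=\min\big\{|\{v_1,\dots,v_i\}\setminus F| : F\supseteq Z,\ F\text{ cheap}\big\},$$

where the minimum of the empty set is $\infty$. Let $J$ be the set of pairs $(\sigma,\theta)$ with $\sigma\subseteq V$, $|\sigma|\le t$ and $\theta\in\{0,\dots,K\}$. Since $K+1\le\Lambda^2+1\le e^\Lambda$, we have $|J|\le(m+1)^t(K+1)\le e^{2\Lambda}$.

Each $j=(\sigma,\theta)$ has a list $H_j$, initially empty. When $v_i$ arrives, it is appended to $H_j$ if and only if

$$|H_j|<K\quad\text{and}\quad W_{i-1}\big((\sigma\setminus\{v_1,\dots,v_i\})\cup\{v_i\}\big)>\theta+|H_j|.\tag{3}$$

Informally, $\sigma$ is a guess about future customers. The list collects arrivals that are hard to serve together with $\sigma$ and most of the past. Let $J_i$ be the set of indices whose lists receive $v_i$.

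**Decisions.** Each $j$ has a weight $\omega_j$, initially 1, and an open bin $Q_j$, initially empty. Write $\omega(I)=\sum_{j\in I}\omega_j$.

> **WatchList.** Accept $v_i$ if and only if $\omega(J_i)\le\Lambda r_{v_i}\,\omega(J)$. Then update each $j\in J_i$.
>
> 1. If $v_i$ is rejected, multiply $\omega_j$ by $1-1/(2t)$.
> 2. If $v_i$ is accepted and $Q_j\cup\{v_i\}$ is cheap, add $v_i$ to $Q_j$.
> 3. Otherwise close the bin, open a new bin $Q_j=\{v_i\}$, and double $\omega_j$.

### 3.1. Analysis

We first show that any set with no large cheap subset is almost contained in a single list.

**Lemma 3.** *Let $D\subseteq\{v_1,\dots,v_n\}$ have no cheap subset of size greater than $t$. Then $D\subseteq\sigma\cup H_j$ for some $j=(\sigma,\theta)\in J$ with $\sigma$ cheap.*

*Proof.* We construct pairs $(\sigma_i,\theta_i)$ backwards in time, maintaining $W_i(\sigma_i)\le\theta_i$. Start with $\sigma_n=\emptyset$ and $\theta_n=K$, for which $S$ is a witness. Call step $i$ *forced* if $W_{i-1}(\sigma_i\cup\{v_i\})>\theta_i$.

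If $i$ is forced, a set $F$ attaining $W_i(\sigma_i)$ cannot contain $v_i$. Hence $W_{i-1}(\sigma_i)\le\theta_i-1$, and we put

$$\sigma_{i-1}=\sigma_i,\qquad\theta_{i-1}=\theta_i-1.$$

If $i$ is not forced, we put

$$\sigma_{i-1}=\sigma_i\cup(D\cap\{v_i\}),\qquad\theta_{i-1}=\theta_i.$$

The invariant then holds because $W_{i-1}(\sigma_{i-1})\le W_{i-1}(\sigma_i\cup\{v_i\})\le\theta_i$.

At the end, $W_0(\sigma_0)\le\theta_0$ shows that $\theta_0\ge0$ and that $\sigma_0$ is cheap. Since $\sigma_0\subseteq D$, we have $j=(\sigma_0,\theta_0)\in J$. Every member of $D\setminus\sigma_0$ arrives at a forced step.

It remains to show that rule (3) appends $v_i$ to $H_j$ exactly at the forced steps. Assume that this holds before step $i$. At that moment $\theta_0+|H_j|=\theta_{i-1}$, and by construction $\sigma_0\setminus\{v_1,\dots,v_i\}=\sigma_i$. If $i$ is forced, then $W_{i-1}(\sigma_i\cup\{v_i\})>\theta_i>\theta_{i-1}$ and $|H_j|\le\theta_{i-1}<K$, so $v_i$ is appended. Otherwise $W_{i-1}(\sigma_i\cup\{v_i\})\le\theta_i=\theta_{i-1}$, and it is not. □

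Let $\mathcal A'$ and $\mathcal R'$ be the accepted and rejected customers among $v_1,\dots,v_n$. Let $b_j$ be the number of bins closed by $j$. One potential function controls both the rejections and the bins.

**Lemma 4.** *We have $R(\mathcal R')\le24t$, and $b_j\le9\Lambda$ for every $j\in J$.*

*Proof.* Let $\phi_j=1$ if $Q_j\subseteq S$, and $\phi_j=2$ otherwise. Define $\Phi=\sum_j\omega_j\phi_j$, so that $\omega(J)\le\Phi\le2\omega(J)$. There are three cases for step $i$.

*The customer is accepted and lies in $S$.* A bin that stays open keeps its value of $\phi_j$. If a bin closes, then $Q_j\cup\{v_i\}$ was not cheap, so $Q_j\not\subseteq S$. Its weight doubles while $\phi_j$ drops from 2 to 1. Thus $\Phi$ is unchanged.

*The customer is accepted and lies outside $S$.* Each term with $j\in J_i$ grows by at most $3\omega_j$. Thus $\Phi$ grows by at most $3\omega(J_i)\le3\Lambda r_{v_i}\Phi$.

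*The customer is rejected.* Then $\Phi$ falls by at least $\omega(J_i)/(2t)\ge\Lambda r_{v_i}\Phi/(4t)$.

At the end, every $j$ satisfies

$$2^{b_j}e^{-\Lambda}\le2^{b_j}\Big(1-\frac1{2t}\Big)^{K}\le\Phi\le\exp\Big(2\Lambda+3\Lambda-\frac{\Lambda R(\mathcal R')}{4t}\Big).$$

The first inequality uses $(1-1/(2t))^t\ge1/2$. The second holds because a list has at most $K$ members and $\Phi\ge\omega_j$. The third combines the three cases with $|J|\le e^{2\Lambda}$ and $R(U\setminus S)\le1$. Taking logarithms gives $b_j\ln2+\Lambda R(\mathcal R')/(4t)\le6\Lambda$, which implies both claims. □

**Lemma 5.** *We have $P(\mathcal A')\le10\Lambda+3$.*

*Proof.* The set $\mathcal A'\cap S$ is cheap, and $|\mathcal A'\setminus S|\le K$. Remove cheap subsets of size greater than $t$ from $\mathcal A'\setminus S$ for as long as possible. At most $K/t=\Lambda$ subsets are removed. By Lemma 3, the remainder lies in $\sigma\cup(H_j\cap\mathcal A')$ for some $j$ and some cheap $\sigma$. The set $H_j\cap\mathcal A'$ is the union of $b_j+1$ cheap bins. Subadditivity and Lemma 4 give the bound. □

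**Theorem 1.** *Every subadditive cost admits a deterministic $O(\Gamma(N,m))$-competitive algorithm.*

*Proof.* By (2) and Lemmas 2, 4 and 5, we obtain the ratio

$$O\big(P(G)+s/K+t\log m\big),\qquad\text{where }K=\Theta(t^2\log m).$$

If the first term of $\Gamma$ is smallest, use (1) instead.

If the second term is smallest, then $N\ge\log^2m$. Use screening (a) with $t=\lceil(N/\log^2m)^{1/3}\rceil$. Both $N/K$ and $t\log m$ are $O((N\log m)^{1/3})$.

Otherwise use screening (b) with $t=\lceil(m/\log^3m)^{1/4}\rceil$. Then $P(G)+s/K\le2\sqrt{m/K}$, and both this and $t\log m$ are $O((m\log m)^{1/4})$. □

## 4. Lower Bound for Subadditive Production Costs

**Theorem 2.** *For all $2\le N\le m$, there is a subadditive cost for which every deterministic or randomized algorithm has competitive ratio $\Omega(\Gamma(N,m)/\log^{2/3}N)$. For $m=N$, there is a subadditive cost for which the ratio is $\Omega((N/\log N)^{1/4})$, even if all customers arrive in a known order.*

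The construction has integer parameters $q\ge2$, $w\ge1$ and $a\ge1$. Let $L=q^2$ and $V=[L]\times[w]\times[a]$. The first coordinate of a customer is its *round*.

Let $X$ be the set of strings in $\{0,1\}^L$ with at most $q$ ones, so that $|X|\le(L+1)^q\le q^{3q}$. Assign a function $f_u:[w]\to[a]$ to every binary string $u$ of length less than $L$. For $x\in X$, define the *batch* of round $i$ by

$$E_i(x)=\{(i,z,f_{x_1\cdots x_{i-1}}(z)):z\in[w]\},$$

and let

$$F_x=\bigcup_{i:\,x_i=0}E_i(x),\qquad D_x=\bigcup_{i:\,x_i=1}E_i(x).$$

The offline solution will serve $F_x$ and reject $D_x$. The batch $E_i(x)$ does not depend on $x_i$, so it does not reveal which of the two sets it belongs to.

A *tile* is a set $F_x$ with $x\in X$, or any set of at most $w$ customers. Let $P_0(T)$ be the least number of tiles that cover $T$, and let $P(T)=\min\{P_0(T),q\}$. This cost is subadditive. We need the functions $f_u$ to satisfy

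$$|D_x\cap F_y|\le2w\qquad\text{for all }x,y\in X.\tag{4}$$

**Lemma 6.** *If $(a/(eq))^w>q^{6q}$, then some choice of the functions $f_u$ satisfies (4).*

*Proof.* Choose all values $f_u(z)$ independently and uniformly. The intersection is empty when $x=y$, so suppose that $x$ and $y$ first differ at position $i_0$. Rounds before $i_0$ contribute nothing to $D_x\cap F_y$, and round $i_0$ contributes at most $w$.

For $i>i_0$ and $z\in[w]$, the events $f_{x_1\cdots x_{i-1}}(z)=f_{y_1\cdots y_{i-1}}(z)$ are independent and have probability $1/a$. At most $qw$ of them have $x_i=1$. The probability that at least $w$ of these occur is at most

$$\binom{qw}{w}a^{-w}\le(eq/a)^w<q^{-6q}.$$

A union bound over the pairs $x,y$ completes the proof. □

**Lemma 7.** *If (4) holds, every algorithm has competitive ratio at least $q/8$ on inputs with at most $q^2w$ arrivals. The same ratio is forced when all of $V$ arrives in a known order.*

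*Proof.* Each tile contains at most $2w$ members of $D_x$, and $|D_x|\le qw$. Hence

$$P(T)\ge|T\cap D_x|/(2w)\qquad\text{for all }T\subseteq V,\ x\in X.\tag{5}$$

Generate the input as follows, starting with $i=1$.

1. Present the customers of $E_i(x)$, each with rejection cost $1/(qw)$.
2. Independently set $x_i=1$ with probability $1/q$, and $x_i=0$ otherwise.
3. If $i=L$ or $q$ ones have been drawn, fill the rest of $x$ with zeros and stop. Otherwise increase $i$ and return to Step 1.

Serving the arrivals in $F_x$ and rejecting $D_x$ shows that $C^*(U)\le2$.

Let $\tau$ be the number of rounds played. By Markov's inequality, round $i$ is played with probability at least $1-(i-1)/q^2$. Thus $\mathbb E[\tau]\ge L/2$. Let $A_i$ be the number of members of $E_i(x)$ that the algorithm accepts. Then

$$\begin{aligned}
\mathbb E[C(U)]&\ge\mathbb E\sum_{i\le\tau}\Big(\frac{x_iA_i}{2w}+\frac{w-A_i}{qw}\Big)\\
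&=\mathbb E\sum_{i\le\tau}\Big(\frac{A_i}{2qw}+\frac{w-A_i}{qw}\Big)\ \ge\ \frac{\mathbb E[\tau]}{2q}\ \ge\ \frac q4 .
\end{aligned}$$

The first line is (5). The equality holds because $x_i$ is drawn independently after the decisions of round $i$. The ratio is therefore at least $q/8$.

For the second claim, present all of $V$ in a fixed order sorted by round. Give rejection cost zero to every customer outside the batches played. Both estimates remain valid. □

*Proof of Theorem 2.* Let $q=\lfloor\varepsilon\Gamma/\log^{2/3}N\rfloor$ for a sufficiently small absolute constant $\varepsilon>0$. We may assume $q\ge2$, since every competitive ratio is at least 1. Note that $q\le\varepsilon\sqrt N$. It suffices to satisfy the condition of Lemma 6 with $q^2w\le N$ and $q^2wa\le m$.

If $m\le N^3$, take $a=6q$ and $w=\lceil6q\log q\rceil$. The condition holds because $6/e>2$. Since $\log m\le3\log N$,

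$$q^2w=O(q^3\log N)=O(\varepsilon^3N),\qquad q^2wa=O(q^4\log N)=O(\varepsilon^4m).$$

If $m>N^3$, take $a=\lfloor m/N\rfloor$ and $w=\lceil12q\log q/\log m\rceil$. The condition holds because $a/(eq)>\sqrt m$. Moreover,

$$q^2w\le q^2+12q^3\log N/\log m\le(\varepsilon^2+12\varepsilon^3)N\le N,$$

and hence $q^2wa\le m$.

For the last statement, take $a=6q$ and $w=\lceil6q\log q\rceil$ with $q=\lfloor\varepsilon(N/\log N)^{1/4}\rfloor$. Then $|V|\le N$, and the second part of Lemma 7 applies. □

## 5. Lower Bound for FairShare

By Lemma 1, additional earlier customers can never turn an acceptance by FairShare into a rejection. This property alone costs a polynomial factor.

**Theorem 3.** *Let $2\le N\le m$ and $\mu=\min\{N^{1/2},m^{1/3}\}$.*

*(i) There is a subadditive cost that admits an $O(\log N)$-competitive algorithm, but on which FairShare has ratio $\Omega(\mu)$ for every cross-monotonic $\chi$ and every $c>0$. This holds even if $(\chi,c)$ is drawn at random before the arrivals.*

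*(ii) Every subadditive cost has a cross-monotonic $\chi$ and a scalar $c$ for which FairShare is $O(\mu)$-competitive.*

*Proof.* Part (ii) follows from (1) and Lemma 8 in the Appendix.

For part (i), let $q=\lfloor\min\{\sqrt{N/2},m^{1/3}\}\rfloor$. There are $q^2$ machines. Each has $q$ potential unit jobs that can run only on that machine. The cost $P(T)$ is the makespan, that is, the largest number of jobs of $T$ on one machine. Every arriving job has rejection cost $1/q$.

Visit the machines in turn, and let $H$ be the sequence presented so far. Suppose that some job of the current machine would be rejected with probability at least $1/2$ if it arrived directly after $H$. Then present that job and move to the next machine. Otherwise present all $q$ jobs of the current machine and stop. This input has at most $2q^2\le N$ arrivals and depends only on the distribution of $(\chi,c)$.

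If one job is presented on each machine without stopping, then $C^*(U)\le1$, while the expected rejection cost is at least $q^2/(2q)=q/2$.

Suppose instead that we stop at some machine. Each of its jobs would be accepted directly after $H$ with probability greater than $1/2$. By Lemma 1, this remains true when the other jobs of the machine are also presented. The expected makespan is thus at least $q/2$. Serving $H$ and rejecting these $q$ jobs costs at most 2. In both cases the ratio is at least $q/4$.

For the $O(\log N)$ algorithm, use Lemma 2 with a bound $B$. Reject all jobs with $r_k\le B/N$, at total cost at most $B$. Classify the other rejection costs by the intervals $(B2^{-i-1},B2^{-i}]$ for $0\le i<\lceil\log N\rceil$, together with $(B,\infty)$. On each machine, accept the first $\lfloor B\rfloor$ jobs of each class and reject the rest. The makespan is $O(B\log N)$.

In each class and on each machine, the optimum rejects at least as many jobs as this algorithm does, and it rejects no job with $r_k>B$. These rejections therefore cost at most $2B$. □

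When $m=N$, part (i) also holds with a known order. Present all jobs machine by machine, and give rejection cost zero to those that the adversary would have omitted. Test each candidate job with the other jobs of its machine set to zero. The argument goes through because raising rejection costs preserves stability.

## 6. Extension to Costs with Budget Balanced Schemes

With a larger population, the cost of Section 4 has a good cost sharing scheme and remains hard.

**Theorem 4.** *For every $N$, there is a subadditive cost on $N$ customers that has a cross-monotonic, $(4,2)$-budget balanced scheme, and for which every deterministic or randomized algorithm has competitive ratio $\Omega((N/\log N)^{1/7})$. This holds even if all customers arrive in a known order.*

*Proof.* Use the construction of Section 4 with

$$\Delta=\lceil6q\log q\rceil,\qquad w=q\Delta,\qquad a=6q^3.$$

Then $|V|=O(q^7\log q)$, so for large $N$ we can take $q=\Theta((N/\log N)^{1/7})$. For bounded $N$, any positive additive cost suffices. Padding customers receive share zero and are otherwise ignored.

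Choose the functions $f_u$ at random. If $x,y\in X$ first differ at $i_0$, the probability that their batches share at least $\Delta$ customers after round $i_0$ is at most $(eLw/(a\Delta))^\Delta=(e/6)^\Delta<q^{-6q}$. We may therefore fix the functions so that every such pair satisfies

$$\sum_{i>i_0}|E_i(x)\cap E_i(y)|\le\Delta.\tag{6}$$

This implies (4), so Lemma 7 gives the lower bound.

We now define the scheme. Fix a total order of $V$ sorted by round, and let $T_{>k}$ be the members of $T$ that follow $k$. Call $k\in T$ *exempt* if at least one of the following holds.

1. $P_0(T_{>k})\ge q$.
2. Some $F_x$ contains $k$ and at least $3w$ members of $T_{>k}$.

Let $\chi(k,T)=1/|T|$ if $k$ is exempt, and $\chi(k,T)=1/|T|+1/w$ otherwise. An exempt customer stays exempt as $T$ grows, so $\chi$ is cross-monotonic. For nonempty $T$, the shares sum to $1+|Y|/w$, where $Y$ is the set of members that are not exempt.

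Let $T'$ be the set of members for which condition 1 fails. This is a final segment of $T$ that contains $Y$. Adding one customer raises the integer $P_0$ by at most one, so $P_0(T')=\min\{P_0(T),q\}=P(T)$.

*Upper bound on the shares.* All but the last $3w$ members of $T\cap F_x$ are exempt. Hence every tile contains at most $3w$ members of $Y$. Since $P(T)$ tiles cover $T'$, we obtain $1+|Y|/w\le4P(T)$.

*Lower bound on the shares.* Scan $T'$ from last to first. Whenever the current customer $k$ is exempt and lies in no tile chosen so far, choose a tile $F_x$ that witnesses condition 2 for $k$. Stop early if $q$ tiles have been chosen.

Consider one such choice, with $k$ in round $i$. The tile $F_x$ contains at least $2w$ members of $T$ in rounds after $i$. Each previously chosen tile $F_y$ misses $k$, so $x$ and $y$ differ within their first $i$ positions. By (6), the previous tiles contain at most $q\Delta=w$ of these members.

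At least $w$ members of $F_x$ have therefore been scanned and lie in no previous tile. They belong to $Y$, since every exempt customer scanned earlier is already covered. Thus each chosen tile covers at least $w$ new members of $Y$, and the number $\ell$ of chosen tiles is at most $|Y|/w$.

If $\ell=q$, then $P(T)\le|Y|/w$. Otherwise the chosen tiles cover $T'\setminus Y$, and

$$P(T)=P_0(T')\le\ell+\lceil|Y|/w\rceil\le2(1+|Y|/w).$$

In both cases the shares recover at least half of $P(T)$. □

## 7. Conclusion

For general subadditive costs, online selection has a polynomial worst-case competitive ratio even when only the rejection costs are unknown. In that setting FairShare reaches the exponent $1/3$, while the optimal exponent is $1/4$. For polynomial populations of size at least $N^{3/2}$, the exponents are $1/2$ and $1/3$.

Three questions remain open. The first is the logarithmic gap between Theorems 1 and 2. The second is the correct exponent, with known customers, for subadditive costs that have cross-monotonic schemes with constant budget balance; it lies between $1/7$ and $1/4$. The third is whether the guarantee of WatchList can be achieved efficiently with suitable oracle access to $P$.

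## Appendix. A Matching Cost Sharing Scheme

The scheme below is not claimed to be budget balanced or efficiently computable.

**Lemma 8.** *Every subadditive cost on $m$ customers has a cross-monotonic scheme for which FairShare with $c=1$ is $O(m^{1/3})$-competitive.*

*Proof.* Let $g=m^{1/3}$, $s=\lceil m^{2/3}\rceil$ and $p_k=P(\{k\})$. Customers with $p_k=0$ receive share zero and affect no cost, so assume that there are none.

Go through the integers $j$ in increasing order, starting where $2^j<\min_kp_k$. While some set of more than $s$ unassigned customers has cost at most $2^j$, assign its members to the level $V_j$. Some customers may remain unassigned. Then $P(V_j)\le g2^j$, and $p_k\le2^j$ for $k\in V_j$. Moreover, every set of cost at most $2^j$ has at most $s$ members outside $\bigcup_{i\le j}V_i$.

For $Z\subseteq V_j$ with $|Z|>s$, define the price $\pi(Z)=2^j/(|Z|-s)$. Call $Z$ a *coalition* if $p_k/g\ge\pi(Z)$ for all $k\in Z$. Let $\chi(k,T)$ be the minimum of $p_k/g$ and the prices of all coalitions $Z$ with $k\in Z\subseteq T$. This scheme is cross-monotonic.

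Write $C^*=C^*(U)$. If $C^*=0$, all rejection costs are zero and FairShare rejects everyone. Otherwise choose the integer $h$ with $C^*\le2^h<2C^*$, and let $G=\bigcup_{j\le h}V_j$. Then $P(G)\le4gC^*$ and $|\mathcal A^*\setminus G|\le s$.

*Production cost.* Let $M$ be the union of all stable subsets of $U$. It is stable and contains $\mathcal A$. Suppose that $M$ contains a coalition of some level $j>h$, and let $Z$ be a largest one of that level. Each $k\in Z$ has $r_k\ge\chi(k,M)=\pi(Z)$. At least $|Z|-s$ of these customers lie in $\mathcal R^*$. This gives $R(\mathcal R^*)\ge2^j>C^*$, a contradiction.

Every $k\in M\setminus G$ therefore has $p_k\le gr_k$, and

$$P(\mathcal A)\le P(G)+P(\mathcal A^*)+gR(\mathcal R^*)\le5gC^*.$$

*Rejection cost.* Every rejected customer has $r_k<p_k/g$. Hence the rejected customers outside $G$ cost at most $R(\mathcal R^*)+sP(\mathcal A^*)/g$.

For $j\le h$, sort the rejected members of $V_j$ by decreasing rejection cost. The first $s$ cost at most $2^j/g$ each. For $i>s$, the $i$th costs less than $2^j/(i-s)$. Otherwise the first $i$ would form a stable coalition, and the last of them to arrive would have been accepted by Lemma 1. Summing over the levels gives

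$$R(\mathcal R\cap G)\le\sum_{j\le h}2^j\,(s/g+1+\ln m)=O(gC^*).$$

Adding the three bounds proves the lemma. □

## References

[1] Alon, N., B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. 2009. The online set cover problem. *SIAM J. Comput.* **39**(2).

[2] Balogh, J., R. Morris, W. Samotij. 2015. Independent sets in hypergraphs. *J. Amer. Math. Soc.* **28**(3).

[3] Bartal, Y., A. Fiat, S. Leonardi. 2006. Lower bounds for on-line graph problems with application to on-line circuit and optical routing. *SIAM J. Comput.* **36**(2).

[4] Ben-David, S., D. Pál, S. Shalev-Shwartz. 2009. Agnostic online learning. *COLT 2009*.

[5] Borodin, A., N. Linial, M. Saks. 1992. An optimal on-line algorithm for metrical task system. *J. ACM* **39**(4).

[6] Brenner, J., G. Schäfer. 2007. Cost sharing methods for makespan and completion time scheduling. *STACS 2007*.

[7] Elmachtoub, A. N., R. Levi. 2015. From cost sharing mechanisms to online selection problems. *Math. Oper. Res.* **40**(3) 542–557.

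[8] Elmachtoub, A. N., R. Levi. 2016. Supply chain management with online customer selection. *Oper. Res.* **64**(2) 458–473.

[9] Immorlica, N., M. Mahdian, V. Mirrokni. 2008. Limitations of cross-monotonic cost-sharing schemes. *ACM Trans. Algorithms* **4**(2).

[10] Jia, L., G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. 2005. Universal approximations for TSP, Steiner tree, and set cover. *STOC 2005*.

[11] Kesselheim, T., M. Molinaro, K. Patton, S. Singla. 2026. Online algorithms via minimax and posterior matching. arXiv:2608.01616.

[12] Kleitman, D., K. Winston. 1982. On the number of graphs without 4-cycles. *Discrete Math.* **41**(2).

[13] Littlestone, N., M. Warmuth. 1994. The weighted majority algorithm. *Inform. and Comput.* **108**(2).

[14] Moulin, H., S. Shenker. 2001. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory* **18**(3).

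[15] Roughgarden, T., M. Sundararajan. 2009. Quantifying inefficiency in cost-sharing mechanisms. *J. ACM* **56**(4).

[16] Saxton, D., A. Thomason. 2015. Hypergraph containers. *Invent. Math.* **201**(3).

[17] Schulman, L. 1996. Coding for interactive communication. *IEEE Trans. Inform. Theory* **42**(6).

[18] Tan, X., S. Yu, R. Boutaba, A. Leon-Garcia. 2023. Threshold policies with tight guarantees for online selection with convex costs. arXiv:2310.06166.
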